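# A TOPOLOGICAL LIMIT TO INTERPOLATION BY DIFFUSION POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chui and Mhaskar showed that, under quadrature and spacing assumptions, a function can be interpolated by a diffusion polynomial of degree $\kappa N$ with an error comparable to its best approximation of degree $N$, provided that $\kappa$ is large. We show that under their heat kernel assumptions $\kappa$ cannot in general be brought close to 1, even if the nodes are chosen freely and the scheme is nonlinear. We construct a Riemannian metric on the four-dimensional torus, bi-Lipschitz equivalent to the flat metric and smooth except at one point, for which every interpolation scheme with $\kappa=1.04$ loses a factor of order at least $N/\log^2N$ along a sequence of degrees $N$. On the same manifold, quasi-interpolation succeeds for every $\kappa>1$. We also construct a sequence of smooth 4-tori with uniform heat kernel bounds, each with a distinguished degree $N$, at which the Fourier projections are uniformly bounded while the least Lebesgue constant has exact order $N$. With $r\le cN^4$ additional nodes, the least norming constant has exact order $N(1+r)^{-1/4}$. The obstruction is a second Chern number.

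## 1. INTRODUCTION

In manifold learning, missing data recovery and related problems, a function is known on a finite training set and has to be extended to a space whose geometry is accessible only through a diffusion operator. The natural approximants are then the diffusion polynomials. Those of degree at most $N$ form the space $\Pi_N$, spanned by the eigenfunctions of the Laplace–Beltrami operator with eigenvalues at most $N^2$. Since eigenfunctions are expensive to compute, it matters how many of them are needed to reproduce the training data without losing accuracy.

Chui and Mhaskar [3] work on spaces with Gaussian heat kernel bounds. Given a quasi-uniform set $\mathcal C$ that supports a suitable quadrature formula, they construct an operator $\mathcal I$, depending only on the values of $f$ on $\mathcal C$, such that

$$\mathcal If\in\Pi_{\kappa N},\qquad \mathcal If=f\ \text{ on }\mathcal C,\qquad \|f-\mathcal If\|_\infty\le A\{E_N(f)+N^{-S}\|f\|_\infty\}.\tag{1.1}$$

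Here $E_N(f)$ is the uniform distance from $f$ to $\Pi_N$, and $A$ is independent of $N$. In [3, Theorem 4.2] the factor is $\kappa=2^{c^*+1}$, with $c^*$ large enough to make a collocation matrix diagonally dominant. Later work on minimum Sobolev norm interpolation [1] also uses a sufficiently large degree. We ask whether (1.1) can be achieved for every $\kappa>1$, with $A$ depending on $\kappa$, by a better choice of $\mathcal C$ and $\mathcal I$.

The classical evidence is favorable. On an interval every $\kappa>1$ is possible, and Erdős, Kroó and Szabados [6] characterized the admissible nodes. On spheres [13] and on the admissible manifolds of Ortega-Cerdà and Pridhnani [17], Fekete arrays are sampling for a slightly smaller degree and interpolating for a slightly larger one. Gröchenig and Klotz [8] obtained necessary density conditions for elliptic operators with slowly oscillating coefficients, and raised the problem of finding sets near the critical density. For recent work near that density in the case of algebraic polynomials, see [10, 24].

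We show that the answer is nevertheless negative. We know of no earlier example of a Laplace–Beltrami operator for which a fixed proportional increase of the degree is insufficient for all choices of nodes.

The closest earlier results come from complex analysis and solid state physics. Seip [23] proved that no set is both sampling and interpolating for the Bargmann–Fock space. Nonzero Chern classes obstruct well localized orthonormal bases of spectral subspaces, both periodic [15, 16] and nonperiodic [11, 12]. The standard examples in that theory involve magnetic fields or matrix valued operators. A Laplace–Beltrami operator is real and scalar, and it generates a Markov semigroup. Reality alone makes the Bloch bundles of a periodic operator trivial in dimensions up to three [18], but in dimension four the second Chern class can survive [5, 20]. We realize this class by a conformally flat metric, determine its exact cost for sampling in the uniform norm, and transfer the obstruction to a single compact manifold, where no spectral gap is available.

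Our construction starts from the lattice Dirac operator of Qi, Hughes and Zhang [21]. The standard device of passing to a cyclic cover turns its complex coefficients into positive edge weights. We approximate the resulting graph by a metric, following an idea of Colin de Verdière [4] (see also [19]). We then compress a slowly varying matrix valued involution to $\Pi_N\otimes\mathbb C^4$. The signature of the compression is a form of the Bott index of [7, 9]. The Chern number makes this signature nonzero, while a dimension count shows that stable interpolation would force it to vanish.

Section 2 fixes the notation and records what is possible on our spaces. Section 3 contains the dimension count and the lattice computation. The main results are stated in Section 4: Theorem 4.1 gives sharp bounds on a sequence of smooth tori, and Theorem 4.2 and Corollary 4.1 concern a single manifold. They are proved in Section 5.

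## 2. PRELIMINARIES

We describe the spaces in Section 2.1, the kernel estimates in Section 2.2, and the constants attached to a data-set in Section 2.3. Functions may be complex valued. We write $\|f\|_K=\sup_K|f|$, where $|\cdot|$ is the Euclidean norm if $f$ is vector valued.

### 2.1. Conformally flat tori

Let $\mathbb T^4=\mathbb R^4/\mathbb Z^4$, with its flat distance $\rho$. Let $W$ be a measurable function on $\mathbb T^4$ lying between two positive constants. We denote by $\mathbb X(W)$ the torus with the metric $W\,dx^2$. Its volume measure is $d\mu=W^2dx$. Its Laplace–Beltrami operator

$$L=-W^{-2}\operatorname{div}(W\nabla)$$

is defined in $L^2(\mu)$ by the form $\int W|\nabla f|^2dx$. If $\phi_k$ are orthonormal eigenfunctions with eigenvalues $\ell_k^2$, then $\Pi_N=\operatorname{span}\{\phi_k:\ell_k\le N\}$.

By the parabolic theory of uniformly elliptic operators [22], the heat kernel has upper and lower bounds of the form $ct^{-2}\exp(-c'\rho(x,y)^2/t)$ for $0<t\le1$. Moreover, for some $\theta>0$,

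$$|e^{-tL}f(x)-e^{-tL}f(y)|\le c\,(\rho(x,y)/\sqrt t)^{\theta}\|f\|_\infty .\tag{2.1}$$

The constants depend only on the bounds for $W$. Thus, once $\mu$ is normalized, $\mathbb X(W)$ satisfies [3, Definition 2.1] with $\alpha=4$. (The exponent in (2.7) of [3] is to be read as $-\alpha/2$.) We leave $\mu$ unnormalized.

**Constant convention.** *Positive constants $c,c_1,\dots$ may change from one occurrence to the next. They may depend on the bounds for $W$ and on auxiliary objects that have been fixed, but never on the degree or the data-set. We write $a\sim b$ for two-sided bounds with such constants. A quantity is negligible, written $O(N^{-\infty})$, if it is $O(N^{-S})$ for every $S$.*

### 2.2. Kernels and operators

Let $h\in C_c^\infty(\mathbb R)$ be even and nonnegative, with $h(0)=1$, and put $\sigma_N(h)=h(\sqrt L/N)$. By the localization theorem of [14] (see [3, Theorem 3.2]), the kernel of this operator satisfies

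$$|\Phi_N(h,x,y)|\le c(h,S)\,N^4(1+N\rho(x,y))^{-S},\qquad N\ge1,\ S>0.\tag{2.2}$$

Hence the operators $\sigma_N(h)$ are uniformly bounded on $L^\infty$, and $\dim\Pi_N\le cN^4$. For $P\in\Pi_N$,

$$\|P\|_\infty\le cN^2\|P\|_2,\qquad |P(x)-P(y)|\le c(N\rho(x,y))^\theta\|P\|_\infty .\tag{2.3}$$

For the second estimate, write $P=e^{-L/N^2}\sigma_N(h)P$ with $h(t)=e^{t^2}$ on $[-1,1]$, and use (2.1).

Let $\chi$ be a scalar or matrix valued function, bounded by 2, with Lipschitz constant $q$. The commutator $[\sigma_N(h),\chi]$ has the kernel $\Phi_N(h,x,y)(\chi(y)-\chi(x))$. Therefore

$$\|[\sigma_N(h),\chi]\|\le cq/N\quad\text{on }L^2\text{ and on }L^\infty.\tag{2.4}$$

If $K$ contains the $N^{-1/2}$-neighborhood of the support of $\chi$, the same formula gives

$$\|[\sigma_N(h),\chi]f\|_\infty\le c(q/N)\|f\|_K+O(N^{-\infty})\|f\|_\infty .\tag{2.5}$$

### 2.3. Data-sets and their constants

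**Definition 2.1.** Let $\mathcal C$ be a finite set.

(a) The *norming constant* $\Lambda_N(\mathcal C)$ is the least $\Lambda\in[1,\infty]$ such that $\|P\|_\infty\le\Lambda\|P\|_{\mathcal C}$ for all $P\in\Pi_N$.

(b) The *interpolation constant* $\Theta_N(\mathcal C)$ is the least $\Theta\le\infty$ such that all data on $\mathcal C$ that are bounded by 1 have an interpolant $P\in\Pi_N$ with $\|P\|_\infty\le\Theta$.

When $|\mathcal C|=\dim\Pi_N$, both numbers equal the Lebesgue constant of Lagrange interpolation. By taking inner products with unit vectors, one sees that a norming inequality holds for vector valued functions with the same constant.

The following variant of Theorems 4.1 and 4.2 of [3] shows that their conclusions are available on our spaces. Its short proof is at the end of Section 5.

**Proposition 2.1.** *Let $W$ be as in Section 2.1.*

(a) *For every $\kappa>1$ and $N\ge1$, there are a set $\mathcal C$ with $|\mathcal C|\le c(\kappa)N^4$ and a linear operator $\mathcal U$ into $\Pi_{\kappa N}$, depending only on values on $\mathcal C$, such that $\|f-\mathcal Uf\|_\infty\le c(\kappa)E_N(f)$ for all continuous $f$.*

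(b) *If $\kappa$ exceeds a constant that depends only on the bounds for $W$, the operator may also be required to interpolate on $\mathcal C$.*

## 3. BACKGROUND

In Section 3.1 we reduce lower bounds for norming constants to the computation of a signature. In Section 3.2 we compute this signature on a lattice.

With the Pauli matrices $\tau_1,\tau_2,\tau_3$, put

$$\Gamma_j=\tau_1\otimes\tau_j\ \ (j=1,2,3),\qquad\Gamma_4=\tau_2\otimes I,\qquad\Gamma_5=\tau_3\otimes I .$$

These are anticommuting Hermitian involutions of $\mathbb C^4$, and $\Gamma_1\cdots\Gamma_5=-I$. A product of an odd number of them anticommutes with each $\Gamma_j$ that does not occur in it. Hence products of one or three of them have trace zero. Writing $a\cdot\Gamma=\sum a_j\Gamma_j$ for $a\in\mathbb R^5$, we also obtain

$$\operatorname{tr}\big((a^{1}\cdot\Gamma)\cdots(a^{5}\cdot\Gamma)\big)=-4\det(a^1,\dots,a^5).\tag{3.1}$$

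For a smooth map $\mathbf n:\mathbb T^4\to\mathbb S^4$, we set $\Sigma(x)=\mathbf n(x)\cdot\Gamma$. This matrix has the eigenvalues $1$ and $-1$, each with multiplicity two. We say that $\mathbf n$ has *frequency* $q\ge1$ if its first and second derivatives are bounded by $q$ and $q^2$, respectively.

### 3.1. A counting principle

The signature $\operatorname{sig}T$ of a self-adjoint operator in a finite dimensional space is the number of its positive eigenvalues minus the number of its negative ones.

Let $V$ be a finite dimensional space of continuous functions on $\mathbb X(W)$, and let $\mathcal P_V$ be the orthogonal projection onto $V$. The *compression* of $\Sigma$ to $V^4=V\otimes\mathbb C^4$ is the self-adjoint operator $Tf=\mathcal P_V(\Sigma f)$.

**Theorem 3.1.** *Let $M\ge1$, and suppose that*

$$\|f-T^2f\|_\infty\le M\|\Sigma f-Tf\|_\infty\le\tfrac12\|f\|_\infty,\qquad f\in V^4.\tag{3.2}$$

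*If $\mathcal C$ is a finite set with $4(|\mathcal C|-\dim V)<\operatorname{sig}T$, then there is a nonzero $f\in V^4$ such that*

$$\|f\|_{\mathcal C}\le2M\|\Sigma f-Tf\|_\infty .$$

*Proof.* In the operator norm induced by $\|\cdot\|_\infty$, we have $\|T\|\le3/2$ and $\|I-T^2\|\le1/2$. Thus $T$ is invertible, and the binomial series gives

$$\operatorname{sgn}T=T(T^2)^{-1/2}=T+T\sum_{i\ge1}b_i(I-T^2)^i,\qquad 0<b_i\le\tfrac12 .$$

If $f$ belongs to the positive spectral subspace of $T$, it follows that $\|f-Tf\|_\infty\le\frac32\|f-T^2f\|_\infty$. Consequently,

$$\|f-\Sigma f\|_\infty\le(1+\tfrac32M)\|\Sigma f-Tf\|_\infty .$$

This subspace has dimension $2\dim V+\frac12\operatorname{sig}T>2|\mathcal C|$. Since $I+\Sigma(x)$ has rank two, the subspace contains a nonzero $f$ with $(I+\Sigma(x))f(x)=0$ for all $x\in\mathcal C$. At these points $f=\frac12(f-\Sigma f)$, and the assertion follows. □

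Signatures will be evaluated as traces. Let $\mathcal P$ be an orthogonal projection of finite rank and $\Sigma$ a self-adjoint involution in a Hilbert space. Let $T$ be the compression of $\Sigma$ to the range of $\mathcal P$, and let $D=[\mathcal P,\Sigma]$. Then $D^2$ commutes with $\mathcal P$, and $I-T^2=-D^2$ on the range of $\mathcal P$. If $\|D\|\le1/2$, truncating the series above yields

$$\operatorname{sig}T=\operatorname{tr}\Upsilon(T)+O(\|D\|^6\operatorname{rank}\mathcal P),\qquad \Upsilon(t)=\tfrac32t-\tfrac12t^3+\tfrac38t(1-t^2)^2.\tag{3.3}$$

### 3.2. A lattice model

For $\xi\in\mathbb R^4/2\pi\mathbb Z^4$, define, as in [21],

$$d(\xi)=\Big(\sin\xi_1,\dots,\sin\xi_4,\ 3+\sum_{j=1}^4\cos\xi_j\Big),\qquad H(\xi)=d(\xi)\cdot\Gamma .$$

Then $H^2=|d|^2I$, and

$$|d(\xi)|^2=1+\sum_{i\ne j}(1+\cos\xi_i)(1+\cos\xi_j)\ge1.\tag{3.4}$$

Let $\hat d=d/|d|$. The positive spectral projection of $H(\xi)$ is $p(\xi)=\frac12(I+\hat d(\xi)\cdot\Gamma)$.

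The map $\hat d$ takes the value $(0,0,0,0,-1)$ only at $\xi^*=(\pi,\pi,\pi,\pi)$, which is a regular point. Its degree is therefore $\pm1$. We orient $\mathbb S^4$ so that $\deg\hat d=1$.

The next statement is an index formula of a familiar kind. We prove it because we need the error term.

**Proposition 3.1.** *There is $c_0>0$ with the following property. Let $\mathbf n$ have frequency $q\le c_0m$. On $\ell^2(\mathbb Z^4/m\mathbb Z^4)\otimes\mathbb C^4\otimes\mathbb C^4$, let $\mathcal P$ be the Fourier multiplier $p(\xi)\otimes I$, and let $T$ be the compression to its range of multiplication by $I\otimes\Sigma(x/m)$. Then all eigenvalues of $T$ have modulus at least $0.9$, and*

$$\operatorname{sig}T=2\deg\mathbf n+O(q^5/m).$$

*The same is true with $\overline{p(-\xi)}$ in place of $p(\xi)$.*

*Proof.* Put $\delta=q/m$ and $s(x)=\Sigma(x/m)$. Write $p(\xi)=\sum_np_ne^{-i\xi\cdot n}$, where the coefficients decrease rapidly. Acting on periodic sequences, $D=[\mathcal P,s]$ has the kernel $p_{x-y}\otimes(s(y)-s(x))$, $x,y\in\mathbb Z^4$. Hence $\|D\|\le c\delta$, which proves the assertion about the eigenvalues.

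The traces of $T$ and $T^3$ vanish, as is seen by first taking the trace in the last tensor factor. Thus (3.3) gives

$$\operatorname{sig}T=\tfrac38\operatorname{tr}(s\mathcal PD^4)+O(m^4\delta^6).$$

The kernel of $s\mathcal PD^4$ at $(x,x_5)$ is

$$\sum_{x_1,\dots,x_4}p_{x-x_1}p_{x_1-x_2}\cdots p_{x_4-x_5}\otimes s(x)\prod_{i=1}^4\big(s(x_{i+1})-s(x_i)\big).$$

To obtain the trace, we sum over $x$ in one period and over $x_5\in x+m\mathbb Z^4$. For each $x$, the terms with $x_5\ne x$ contribute $O(\delta^4/m)=O(\delta^5)$. For $x_5=x$, replace each difference by $(x_{i+1}-x_i)\cdot\nabla s(x)$. By Taylor's formula and the decay of $p_n$, the error is again $O(\delta^5)$. Since $-n_jp_n$ has the symbol $-i\partial_jp$, the contribution of $x$ is

$$\sum_{j_1,\dots,j_4}\frac1{(2\pi)^4}\int\operatorname{tr}(p\,\partial_{j_1}p\cdots\partial_{j_4}p)\,d\xi\ \cdot\operatorname{tr}(s\,\partial_{j_1}s\cdots\partial_{j_4}s)(x)+O(\delta^5).$$

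By (3.1), the last trace is alternating in $j_1,\dots,j_4$. For $(j_1,\dots,j_4)=(1,2,3,4)$ it equals $-4m^{-4}\det(\mathbf n,\partial_1\mathbf n,\dots,\partial_4\mathbf n)(x/m)$.

The alternating sum of $\operatorname{tr}(\partial_{j_1}p\cdots\partial_{j_4}p)$ is zero, because a 4-cycle is an odd permutation. By (3.1), the alternating sum of $\operatorname{tr}(p\,\partial_{j_1}p\cdots\partial_{j_4}p)$ is therefore $-3\det(\hat d,\partial_1\hat d,\dots,\partial_4\hat d)$.

Up to a common sign, the integral of each determinant is $|\mathbb S^4|=8\pi^2/3$ times the corresponding degree. Replacing the sum over $x$ by an integral costs $O(m^4\delta^5)$. Hence

$$\operatorname{sig}T=\frac38\cdot\frac{12}{(2\pi)^4}\Big(\frac{8\pi^2}3\Big)^2\deg\mathbf n+O(m^4\delta^5)=2\deg\mathbf n+O(q^5/m).$$

Finally, the matrices $\overline{\Gamma_j}$ also satisfy (3.1), and $\xi\mapsto-\xi$ preserves orientation. The computation for $\overline{p(-\xi)}$ thus has the same outcome. □

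The last assertion is what makes dimension four useful. A real operator that contains $H$ also contains its complex conjugate, and the two signatures add.

## 4. MAIN RESULTS

From now on, $\kappa=1.04$ and $N_m=4.8\,m$, except in the proof of Proposition 2.1. We begin with a sequence of smooth manifolds. Their conformal factors have common bounds, so all the estimates of Section 2 hold on them uniformly.

**Theorem 4.1.** *There is a smooth positive function $W$ on $\mathbb T^4$ such that the following statements hold on $\mathbb X_m=\mathbb X(W(m\,\cdot))$, $m=1,2,\dots$, with constants independent of $m$ and $r$.*

(a) *We have $\Pi_{N_m}=\Pi_{\kappa N_m}$. This space has dimension $8m^4$, and the orthogonal projection onto it has norm at most $c$ in $L^\infty$.*

(b) *If $0\le r\le m^4$, then every set $\mathcal C$ with $|\mathcal C|\le8m^4+r$ satisfies*

$$\Lambda_{N_m}(\mathcal C)\ge c_1N_m(1+r)^{-1/4}.$$

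(c) *If $m$ is odd and $0\le r\le m^4$, then some set $\mathcal C$ with $|\mathcal C|\le8m^4+r$ satisfies*

$$\Lambda_{N_m}(\mathcal C)\le c_2N_m(1+r)^{-1/4}.$$

In particular, for odd $m$ the least Lebesgue constant is $\sim N_m$. In theorems of Faber type, Lebesgue constants grow because all projections have large norm. By (a), that explanation does not apply here. Parts (b) and (c) also show that a norming constant of order $\Lambda$, with $1\ll\Lambda\ll m$, costs a proportion of order $\Lambda^{-4}$ of surplus nodes.

The obstruction persists on a single manifold.

**Theorem 4.2.** *There are a function $W_\infty$ on $\mathbb T^4$, lying between two positive constants and smooth except at one point, and a sequence $\mathcal N$ of degrees tending to infinity, with the following property. For every $\gamma>0$, all sufficiently large $N\in\mathcal N$, and every finite set $\mathcal C\subset\mathbb X(W_\infty)$,*

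$$\Theta_{\kappa N}(\mathcal C)\le N^\gamma\quad\text{implies}\quad\Lambda_N(\mathcal C)\ge N/\log^2N .$$

**Corollary 4.1.** *Let $N\in\mathcal N$ be sufficiently large, let $S\ge1$, and let $\mathcal C\subset\mathbb X(W_\infty)$ be finite. Suppose that a map $\mathcal I$, linear or not, depends only on values on $\mathcal C$ and satisfies (1.1) with $\kappa=1.04$ for all continuous $f$. Then*

$$A\ge N/(5\log^2N).$$

In view of Proposition 2.1, the infimum of the factors that permit uniformly near-best interpolation on $\mathbb X(W_\infty)$ is finite and at least $1.04$. For quasi-interpolation the infimum is 1.

The value $1.04$ has not been optimized. We do not decide whether the factor 2, which corresponds to $c^*=0$ in [3], always suffices. Our results also say nothing about dimensions two and three, or about a fixed manifold that is smooth everywhere.

## 5. PROOFS OF THE MAIN RESULTS

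We first place $H$ inside the Laplacian of a graph with positive weights. Write

$$H(\xi)=3\Gamma_5+\sum_{j=1}^4\big(A_je^{i\xi_j}+A_j^*e^{-i\xi_j}\big),\qquad A_j=\tfrac12(\Gamma_5-i\Gamma_j).$$

Each row and each column of $2A_j$ has exactly two nonzero entries, and these belong to $\{\pm1,\pm i\}$. Let $\gamma_s=(\Gamma_5)_{ss}=\pm1$ and $F=\{1,2,3,4\}\times\{\pm1,\pm i\}$. On the vertex set $\mathbb Z^4\times F$, introduce the following edges, adding the weights of parallel edges.

1. For each nonzero entry $(A_j)_{st}$, join $(n,s,\omega)$ to $(n+\mathbf e_j,t,2(A_j)_{st}\omega)$ with weight $1/2$.
2. Join $(n,s,\omega)$ to $(n,s,i\omega)$ with weight $8-3\gamma_s/2$.
3. Join any two vertices having the same $n$ with weight $10^{-3}$.

The graph Laplacian is $u\mapsto\sum_{e=\{v,v'\}}c_e(u(v)-u(v'))$, where $c_e$ is the weight of $e$. We identify $u\in\mathbb C^F$ with the function $e^{i\xi\cdot n}u(s,\omega)$. On such functions the Laplacian acts as a Hermitian matrix $\mathcal L_0(\xi)$.

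The graph is invariant under $\omega\mapsto i\omega$. Hence $\mathcal L_0(\xi)$ preserves the sectors $\mathsf S_l=\{\omega^lu_s:u\in\mathbb C^4\}$, $l=0,1,-1,2$. The three kinds of edges contribute as follows.

- Edges of the first kind have total weight 8 at each vertex. They contribute an operator between 0 and 16, which equals $8+3\Gamma_5-H(\xi)$ on $\mathsf S_1$.
- Edges of the second kind contribute $0$ on $\mathsf S_0$, $16-3\Gamma_5$ on $\mathsf S_{\pm1}$, and $32-6\Gamma_5$ on $\mathsf S_2$.
- Edges of the third kind contribute at most $0.016$ on $\mathsf S_0$, and exactly $0.016$ on the other sectors.

Thus $\mathcal L_0(\xi)\le16.016$ on $\mathsf S_0$ and $\mathcal L_0(\xi)\ge26$ on $\mathsf S_2$, while

$$\mathcal L_0(\xi)|_{\mathsf S_1}=24.016-H(\xi),\qquad\mathcal L_0(\xi)|_{\mathsf S_{-1}}=24.016-\overline{H(-\xi)} .$$

By (3.4), there is no eigenvalue in $(23.016,\,25.016)$. The spectral projection below this gap has rank 8 and equals

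$$\mathbf p_0(\xi)=I\oplus p(\xi)\oplus\overline{p(-\xi)}\oplus0 .\tag{5.1}$$

For Theorem 4.1(c) we need some free parameters. Let $U_+$ and $U_-$ consist of the functions in $\mathsf S_1\oplus\mathsf S_{-1}$ that are supported where $\gamma_s=1$ and $\gamma_s=-1$, respectively. Both spaces have dimension four and are invariant under conjugation. Let $B:U_-\to U_+$ be a real linear map, meaning that it commutes with conjugation, with $\|B\|\le10^{-4}$. Extend it by zero on $U_-^\perp$, and put

$$\mathcal L_B(\xi)=\mathcal L_0(\xi)-B-B^* .$$

The matrix $B+B^*$ is real and symmetric, and it annihilates constants. Hence $\mathcal L_B$ is the Laplacian of the same graph with slightly changed weights $c_e\ge9\cdot10^{-4}$. Its spectrum avoids $[23.017,25.015]$. Let $\mathbf p_B(\xi)$ be its spectral projection below this gap.

We now pass from the graph to a metric. By general position, the graph can be embedded $\mathbb Z^4$-periodically in $\mathbb R^4$. In the middle of each edge $e$, place a small closed cube $Q_e$ of side $b$, which the edge traverses along an axis. Thicken the remaining stars to bounded connected Lipschitz domains $\Omega_v$ with disjoint closures. We arrange that the two domains at the ends of $e$ are, near $Q_e$, straight prolongations of $Q_e$ beyond two opposite faces, and that there are no other contacts. In each $\Omega_v$ fix a small closed ball with center $x_v$, using the same radius for all $v$. All choices are periodic. Let $\Omega=\bigcup_v\Omega_v$.

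For small $\varepsilon>0$, choose periodic families of smooth cutoffs $\chi_v,\chi_e$ with values in $[0,1]$. They are to equal 1 on $\Omega_v$ and $Q_e$, respectively, and to be supported within distance $\varepsilon^4$ of these sets. Define

$$w=\varepsilon^2+\sum_v|\Omega_v|^{-1/2}\chi_v+\varepsilon b^{-2}\sum_ec_e\chi_e,\qquad W=\varepsilon w.\tag{5.2}$$

Consider functions on $\mathbb R^4$ with $f(x+n)=e^{i\xi\cdot n}f(x)$ for $n\in\mathbb Z^4$. On these, the Laplace–Beltrami operator $L(\xi)$ of $W\,dx^2$ is associated with the form and the norm

$$\mathcal E(f)=\varepsilon^{-1}\int w|\nabla f|^2dx,\qquad\|f\|^2=\int w^2|f|^2dx .$$

Here and in the next proof, integrals and Sobolev norms are taken modulo $\mathbb Z^4$. Let

$$Yu=\sum_vu(v)\frac{\mathbf 1_{\Omega_v}}{\|\mathbf 1_{\Omega_v}\|},\qquad Rf=\big(f(x_{(0,a)})\big)_{a\in F}.$$

The map $Y$ is an isometry.

**Lemma 5.1.** *For small $\varepsilon$, no $L(\xi)$ has an eigenvalue in $[23.02,25]$. Let $\mathcal P(\xi)$ be the spectral projection below this interval. As $\varepsilon\to0$, uniformly in $B$,*

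$$\sup_\xi\|\mathcal P(\xi)-Y\mathbf p_B(\xi)Y^*\|\to0,\qquad R\,\mathcal P(\cdot)\,Y\to\mathbf p_B(\cdot)\ \text{ in }C^1 .\tag{5.3}$$

*Proof.* Let $Jf(v)$ be the mean of $f$ over the ball about $x_v$. Fix a periodic family of compactly supported Lipschitz functions $\varphi_v$, independent of $\varepsilon$, such that $\varphi_v=\delta_{vv'}$ on $\Omega_{v'}$ and $\varphi_v$ is affine on every $Q_e$. Put $Xu=\sum u(v)\varphi_v$, so that $JX=I$.

Let $Z$ be the set of points within distance $\varepsilon^4$ of the boundary of some $\Omega_v$ or $Q_e$. Its measure is $O(\varepsilon^4)$. Since $w\ge\varepsilon^2$, the Poincaré inequality and the embedding $H^1\subset L^4$ give

$$\|f\|_{H^1}^2\le c\big(\varepsilon^{-1}\mathcal E(f)+|Jf|^2\big),\qquad\int_Z|f|^2dx\le c\varepsilon^2\|f\|_{H^1}^2 .\tag{5.4}$$

Since $w\sim1$ on $\Omega$, we also have

$$\|f\|^2_{H^1(\Omega)}\le c\big(\varepsilon\,\mathcal E(f)+|Jf|^2\big).\tag{5.5}$$

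Outside $\Omega\cup Z$ we have $w\le c\varepsilon$. It follows that

$$\|X-Y\|\le c\varepsilon,\qquad \|g\|^2\le c\varepsilon\,\mathcal E(g)\ \text{ whenever }Jg=0.\tag{5.6}$$

The gradient of $Xu$ vanishes on $\Omega$. On the complement of $\Omega$, write

$$\varepsilon^{-1}w=b^{-2}\sum_ec_e\mathbf 1_{Q_e}+w',\qquad 0\le w'\le\varepsilon^{-1}w,\quad\int w'dx\le c\varepsilon .$$

We obtain

$$\mathcal E(Xu,Xu')=\langle\mathcal L_B(\xi)u,u'\rangle+O(\varepsilon)|u||u'|,\qquad|\mathcal E(g,Xu')|\le c\sqrt{\varepsilon\,\mathcal E(g)}\,|u'|\ \text{ if }Jg=0.\tag{5.7}$$

In the second estimate, the part containing $w'$ is bounded by the Cauchy–Schwarz inequality. On $Q_e$ the gradient of $Xu'$ is constant, so the remaining part involves only the integrals of $g$ over the two end faces. These are bounded by the trace theorem and (5.5).

Let $f=(L(\xi)+1)^{-1}f_0$ with $\|f_0\|=1$. Write $f=Xu+g$, where $u=Jf$. Then $|u|\le c$ and $\mathcal E(g)\le c$, so that $\|g\|\le c\sqrt\varepsilon$. Testing the equation against $Xu'$ and using (5.6) and (5.7), we find that $(\mathcal L_B(\xi)+1)u=Y^*f_0+O(\sqrt\varepsilon)$. Therefore

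$$\|(L(\xi)+1)^{-1}-Y(\mathcal L_B(\xi)+1)^{-1}Y^*\|\le c\sqrt\varepsilon .$$

This proves the existence of the gap and the first limit in (5.3).

For the second limit we need bounds on derivatives in $\xi$. We first observe that

$$\varepsilon^{-1}\int_{\mathbb T^4\setminus\Omega}w|f|^2dx\le c\big(\mathcal E(f)+\|f\|^2\big).\tag{5.8}$$

On $Z$, and on the set where $w=\varepsilon^2$, this follows from (5.4). On $Q_e\setminus Z$ we have $w\le c\varepsilon$. The integral of $|f|^2$ over $Q_e$ is controlled by $\int_{Q_e}|\nabla f|^2\le c\,\mathcal E(f)$ and the trace on an end face, to which (5.5) applies.

Choose a smooth map $y:\mathbb R^4\to\mathbb R^4$, independent of $\varepsilon$, with $y(x+n)=y(x)+n$ and with $y=n$ on each $\Omega_{(n,a)}$. The substitution $f=e^{i\xi\cdot y}\tilde f$ transfers all the operators to the space of periodic functions, where $Y$, $J$ and $R$ do not depend on $\xi$. The form becomes a quadratic polynomial $\mathcal E_\xi$ in $\xi$. As $\nabla y=0$ on $\Omega$, (5.8) gives

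$$|\mathcal E_{\xi+\zeta}(\tilde f)-\mathcal E_\xi(\tilde f)|\le c|\zeta|\big(\mathcal E_\xi(\tilde f)+\|\tilde f\|^2\big),\qquad\xi\in\mathbb R^4,\ \zeta\in\mathbb C^4,\ |\zeta|\le1 .$$

Let $z$ lie on the circle with diameter $[-1,24]$. By a Neumann series, $(z-L(\xi))^{-1}$ is holomorphic and bounded in a complex neighborhood of $\mathbb R^4$. The neighborhood and the bound are independent of $z$, $\varepsilon$ and $B$.

On the ball about $x_v$, the function $w$ is a constant $w_v\sim1$. An eigenfunction with eigenvalue $\lambda$ satisfies $-\Delta f=\varepsilon w_v\lambda f$ there. The mean value formula for this equation reads $Jf(v)=\beta(\varepsilon w_v\lambda)f(x_v)$, where $\beta$ is a fixed entire function with $\beta(0)=1$. The row of $R\mathcal P(\xi)Y$ corresponding to $v$ is thus the same row of

$$\frac1{2\pi i}\oint\beta(\varepsilon w_vz)^{-1}J(z-L(\xi))^{-1}Y\,dz .$$

Since $J$ is uniformly bounded and $JY=I+O(\varepsilon)$, this expression converges uniformly to $\mathbf p_B(\xi)$. By Cauchy's estimates, its second derivatives are uniformly bounded. Hence the convergence holds in $C^1$. □

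The next lemma fixes $B$ and $\varepsilon$. Let

$$F_0=\{(s,\omega):\gamma_s=1,\ \omega\ne-1\}\cup\{(s,1):\gamma_s=-1\}.$$

This set has eight elements. Let $R_0f$ be the restriction of $Rf$ to $F_0$.

**Lemma 5.2.** *One can choose $B$ and $\varepsilon$ so that the gap in Lemma 5.1 is present,*

$$\sup_\xi\|\mathcal P(\xi)-Y\mathbf p_0(\xi)Y^*\|\le1/10,\tag{5.9}$$

*and the following holds. For $\xi\ne\xi^*$, every $f$ in the range of $\mathcal P(\xi)$ satisfies $f(x)=\Psi(\xi,x)R_0f$, where the row vector $\Psi$ is smooth and periodic in $\xi$, and*

$$|\partial_\xi^\alpha\Psi(\xi,x)|\le c(\alpha)|\xi-\xi^*|^{-1-|\alpha|},\qquad x\in[0,1]^4.\tag{5.10}$$

*Here $|\xi-\xi^*|$ denotes the distance modulo $2\pi\mathbb Z^4$.*

*Proof.* Restriction to $F_0$ is an isomorphism on $\mathsf S_0\oplus U_+$, because a function $a_0+a_1\omega+a_2\bar\omega$ is determined by three of its values. We use it to identify $\mathbb C^{F_0}$ with $\mathsf S_0\oplus U_+$. Under this identification, restrictions of elements of $U_-$ belong to $\mathsf S_0$.

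Suppose that a vector in the range of $\mathbf p_0(\xi)$ vanishes on $F_0$. Then it has no component in $U_+$. The matrices $\Gamma_1,\dots,\Gamma_4$ interchange the two eigenspaces of $\Gamma_5$. Hence a nonzero vector with $\Gamma_5u=-u$ can lie in the range of $p(\xi)$, or of $\overline{p(-\xi)}$, only if $\xi=\xi^*$. Restriction to $F_0$ is therefore bijective on the range of $\mathbf p_0(\xi)$ for $\xi\ne\xi^*$.

By compactness and (5.3), $R_0$ is then bijective on the range of $\mathcal P(\xi)$ outside any prescribed ball about $\xi^*$, provided that $B$ and $\varepsilon$ are small. The estimate (5.9) also holds for small $B$ and $\varepsilon$.

Near $\xi^*$, the map $\mathcal P(\xi)Y$ is an isomorphism from $\mathsf S_0\oplus U_-=\operatorname{ran}\mathbf p_0(\xi^*)$ onto the range of $\mathcal P(\xi)$. Consider

$$G(\xi)=R_0\mathcal P(\xi)Y=\begin{pmatrix}G_{11}&G_{12}\\G_{21}&G_{22}\end{pmatrix}:\ \mathsf S_0\oplus U_-\to\mathsf S_0\oplus U_+ .$$

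By (5.3), $G_{11}\to I$ and $G_{21}\to0$ in $C^1$ as $\varepsilon\to0$. The Schur complement $C_{\varepsilon,B}=G_{22}-G_{21}G_{11}^{-1}G_{12}$ converges in $C^1$, uniformly in $B$, to the block $C_B:U_-\to U_+$ of $\mathbf p_B$.

The formula for $p$ shows that $C_0(\xi^*)=0$ and

$$|(\zeta\cdot\nabla C_0)(\xi^*)u|=\tfrac12|\zeta||u|,\qquad\zeta\in\mathbb R^4,\ u\in U_-.\tag{5.11}$$

On $U_+\oplus U_-$, the matrix $\mathbf p_B(\xi^*)$ is the positive spectral projection of $\begin{pmatrix}-I&B\\B^*&I\end{pmatrix}$. Hence $C_B(\xi^*)=\frac12B+O(\|B\|^2)$.

Choose first a small ball about $\xi^*$, then a small $b_0>0$, and then a small $\varepsilon$. We can arrange that all the preceding statements hold for $\|B\|\le b_0$, that the derivative of $C_{\varepsilon,B}$ in each unit direction differs throughout the ball by at most $1/4$ from that of $C_0$ at $\xi^*$, and that

$$\|B-2C_{\varepsilon,B}(\xi^*)\|\le b_0 .$$

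The map $C_{\varepsilon,B}(\xi^*)$ is real, since $L(\xi^*)$ commutes with conjugation. It depends continuously on $B$, since $w$ does and the gap remains open. Brouwer's theorem, applied to $B\mapsto B-2C_{\varepsilon,B}(\xi^*)$, provides $B$ with $C_{\varepsilon,B}(\xi^*)=0$.

For this $B$, (5.11) gives $|C_{\varepsilon,B}(\xi)u|\ge\frac14|\xi-\xi^*||u|$ in the ball. Thus $\|G(\xi)^{-1}\|\le c/|\xi-\xi^*|$. The inverse of $R_0$ on the range of $\mathcal P(\xi)$ is $\mathcal P(\xi)YG(\xi)^{-1}$, and evaluation at $x$ defines $\Psi(\xi,x)$. By elliptic regularity, $\mathcal P(\xi)Y$ is smooth in $\xi$ as a map into $C([0,1]^4)$. Differentiating $G^{-1}$ gives (5.10) in the ball. Outside the ball, (5.10) follows from smoothness and compactness. □

We now fix $W$ by (5.2) and Lemma 5.2. After dilation by $m$, a function on $\mathbb X_m$ becomes an $m$-periodic function on $\mathbb R^4$. It splits into orthogonal components $f_\xi$ with $f_\xi(x+n)=e^{i\xi\cdot n}f_\xi(x)$, where $\xi$ runs over $(2\pi/m)\mathbb Z^4$ modulo $2\pi\mathbb Z^4$. On these components the operator of $\mathbb X_m$ acts as $m^2L(\xi)$.

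Put $a=0.9999$. Since

$$23.02<(4.8a)^2<(4.8\kappa)^2<25,$$

the numbers $\ell_k/N_m$ avoid a neighborhood of $[a,\kappa]$ that is independent of $m$. Fix an even smooth function $h$, with $0\le h\le1$, that equals 1 on $[-a,a]$ and vanishes outside $[-1,1]$. The orthogonal projection onto $\Pi_{N_m}$ on $\mathbb X_m$ is then

$$\mathcal P_m=\sigma_{N_m}(h).\tag{5.12}$$

**Lemma 5.3.** *There is $c_0>0$ such that, if $\mathbf n$ has frequency $q\le c_0m$, the compression $T$ of $\Sigma$ to $\Pi_{N_m}^4$ on $\mathbb X_m$ satisfies*

$$\operatorname{sig}T=4\deg\mathbf n+O(q^5/m).$$

*Proof.* On the graph modulo $m$, let $T_0$ be the compression of $\Sigma(n/m)$ to the range of $\mathbf p_0\otimes I$. In (5.1), the sector $\mathsf S_0$ contributes the eigenvalues $\pm1$ in equal numbers. Proposition 3.1 applies to the other two nonzero blocks. Hence $\operatorname{sig}T_0=4\deg\mathbf n+O(q^5/m)$, and the eigenvalues of $T_0$ have modulus at least $0.9$.

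Let $u$ be a unit vector in the positive spectral subspace of $T_0$. Since $\Sigma$ differs from $\Sigma(n/m)$ by $O(q/m)$ on the rescaled domains with index $n$, we have $\langle\Sigma Yu,Yu\rangle\ge0.8$. By (5.9), the function $f=\mathcal P_mYu$ is within $0.1$ of $Yu$, so $\langle\Sigma f,f\rangle\ge0.6$.

Thus $T$ has at least as many positive eigenvalues as $T_0$. The same argument applies to the negative eigenvalues. Both operators act in spaces of dimension $32m^4$, so their signatures agree. □

*Proof of Theorem 4.1.* Part (a) follows from the spectral gap, the fact that $\mathcal P(\xi)$ has rank 8, and (5.12).

(b) Fix a smooth map $\mathbf n_*:\mathbb T^4\to\mathbb S^4$ of degree one that is constant near the boundary of the unit cube. Let $\nu=\lceil(2+2r)^{1/4}\rceil$. Since $\Lambda_{N_m}(\mathcal C)\ge1$, we may assume that $\nu/m$ is smaller than any prescribed constant.

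The map $\mathbf n(x)=\mathbf n_*(\nu x)$ has degree $\nu^4$ and frequency $c\nu$. By Lemma 5.3,

$$\operatorname{sig}T\ge2\nu^4>4r .$$

For $f\in\Pi_{N_m}^4$, we have

$$Tf-\Sigma f=[\mathcal P_m,\Sigma]f,\qquad f-T^2f=\mathcal P_m\Sigma(\Sigma f-Tf).$$

By (5.12) and (2.4), condition (3.2) holds with a constant $M$. Theorem 3.1 provides a nonzero $f\in\Pi_{N_m}^4$ with $\|f\|_{\mathcal C}\le c(\nu/m)\|f\|_\infty$. This proves (b).

(c) We work in the dilated coordinates. Let $\mathcal C_0$ consist of the $8m^4$ points $x_v$ with $v\in(\mathbb Z^4/m\mathbb Z^4)\times F_0$. For $f\in\Pi_{N_m}$ and a smooth periodic function $\psi$, put $f^\psi=\sum_\xi\psi(\xi)f_\xi\in\Pi_{N_m}$.

Suppose that $\psi$ vanishes near $\xi^*$, and expand $\psi(\xi)\Psi(\xi,x)=\sum_nk_n(x)e^{i\xi\cdot n}$. Then

$$f^\psi(x)=\sum_nk_n(x)\,R_0\big(f(\cdot+n)\big),\qquad x\in[0,1]^4 .$$

By translation invariance, $\|f^\psi\|_\infty\le\|f\|_{\mathcal C_0}\sup_x\sum_n|k_n(x)|$.

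For $t=1,2,4,\dots$, let $\psi_t(\xi)=\psi_*(t(\xi-\xi^*))$, extended periodically. Here $\psi_*$ is a smooth function, supported in the unit ball and equal to 1 on the ball of radius $1/2$. By (5.10), the function $(\psi_t-\psi_{2t})\Psi$ has derivatives of order $j$ bounded by $c(j)t^{1+j}$, and it is supported in a ball of radius $1/t$. Its Fourier coefficients are therefore $O(t^{-3}(1+|n|/t)^{-5})$, and their absolute sum is $O(t)$. Summing over the dyadic pieces, together with the piece $1-\psi_1$, we get

$$\|f-f^{\psi_t}\|_\infty\le ct\|f\|_{\mathcal C_0}.\tag{5.13}$$

If $m$ is odd, every admissible $\xi$ has distance at least $2\pi/m$ from $\xi^*$. Thus $f^{\psi_t}=0$ for $t\ge m$, and $\Lambda_{N_m}(\mathcal C_0)\le cm$. This proves (c) for bounded $r$.

For larger $r$ we add nodes. By (2.3), there is a finite set $\mathcal A\subset[0,1]^4$, independent of $m$, such that $\|g\|_{\mathcal A+\mathbb Z^4}\ge\frac34\|g\|_\infty$ for all $g\in\Pi_{N_m}$. Assume that $r\ge16|\mathcal A|$, and let $l=\lceil2m(|\mathcal A|/r)^{1/4}\rceil\le m$. The set

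$$\mathcal C_1=\mathcal A+(l\mathbb Z\cap[0,m))^4$$

has at most $r$ points.

Let $g=f^{\psi_t}$ with $t\ge2$. The function $g(\cdot+\mathbf e_j)+g$ is obtained from $g$ by the multiplier $(e^{i\xi_j}+1)\psi_{t/2}(\xi)$, whose Fourier coefficients have absolute sum $O(1/t)$. Hence a unit shift changes $|g|$ by at most $c\|g\|_\infty/t$. Taking $t\sim l$ with $t/l$ sufficiently large, we obtain $\|g\|_\infty\le2\|g\|_{\mathcal C_1}$. Together with (5.13), this gives

$$\|f\|_\infty\le2\|f\|_{\mathcal C_1}+3\|f-g\|_\infty\le cl\,\|f\|_{\mathcal C_0\cup\mathcal C_1}.$$

Since $l\le cmr^{-1/4}$, the proof is complete. □

*Proof of Theorem 4.2.* For $j\ge2$, let $K_j$ be the cube of side $s_j=2^{-j-2}$ centered at $2^{-j}\mathbf e_1$, and let $m_j=2^{4^j}$. We write $tK$ for the concentric dilate of a cube $K$. The cubes $2K_j$ are disjoint. Choose smooth cutoffs $0\le\vartheta_j\le1$, supported in $2K_j$ and equal to 1 on $K_j$. Put

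$$W_\infty(x)=1+\sum_j\vartheta_j(x)\big(W(m_jx)-1\big),\qquad\mathcal N=\{N_{m_j}:j\ge2\}.$$

This function lies between two positive constants and is smooth away from the origin.

Fix a large $j$, drop it from the notation, and write $N=N_m$. Then $s\sim(\log N)^{-1/2}$. Unless stated otherwise, spaces and operators refer to $\mathbb X(W_\infty)$, and constants may depend on $\gamma$. We assume that $\Theta_{\kappa N}(\mathcal C)\le N^\gamma$. We may also assume that $\Lambda_N(\mathcal C)\le N$, since otherwise there is nothing to prove.

*Step 1: a space on which interpolation is unique.* Let $V_0$ consist of those $g\in\Pi_{\kappa N}\ominus\Pi_N$ that agree on $\mathcal C$ with an element of $\Pi_N$. Let $V_1$ be the orthogonal complement of $V_0$ in $\Pi_{\kappa N}\ominus\Pi_N$, and put $V=\Pi_N\oplus V_1$. Restriction to $\mathcal C$ is a bijection from $V$ onto $\mathbb C^{\mathcal C}$, so $\dim V=|\mathcal C|$.

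Let $f=P+g$ with $P\in\Pi_N$, $g\in V_1$ and $\|f\|_{\mathcal C}\le1$. Choose $f'\in\Pi_{\kappa N}$ with the same values on $\mathcal C$ and with $\|f'\|_\infty\le N^\gamma$. Then $f'-f\in\Pi_N\oplus V_0$, so $g$ is the orthogonal projection of $f'$ onto $V_1$. By (2.3), $\|g\|_\infty\le cN^{\gamma+2}$. Applying the norming inequality to $P$, we conclude that

$$\|f\|_\infty\le cN^{\gamma+3}\|f\|_{\mathcal C},\qquad f\in V.\tag{5.14}$$

*Step 2: comparison with $\mathbb X_m$ inside $K$.* Let $L_m$ be the operator of $\mathbb X_m$. The two metrics are smooth and equal on $K$. By finite propagation speed, $\cos(t\sqrt L)$ and $\cos(t\sqrt{L_m})$ agree for $|t|\le cs$ on functions supported in $0.9K$. For a fixed even $\psi\in C_c^\infty(\mathbb R)$, Fourier inversion as in [2] gives

$$\big\|\big(\psi(\sqrt L/N)-\psi(\sqrt{L_m}/N)\big)\mathbf 1_{0.9K}\big\|_{2\to2}\le c\int_{|t|\ge csN}|\hat\psi(t)|\,dt=O(N^{-\infty}).\tag{5.15}$$

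Let $\mathcal Q$ be the spectral projection of $\sqrt L$ for the interval $[aN,\kappa N]$. Choose $\psi$ equal to 1 on $[a,\kappa]$ and supported so close to $\pm[a,\kappa]$ that $\psi(\sqrt{L_m}/N)=0$. Then (5.15) shows that $\mathcal Q\mathbf 1_{0.9K}$ and its adjoint are negligible on $L^2$.

By (2.3), $\mathcal Q\mathbf 1_{0.8K}$ is negligible from $L^2$ to $L^\infty$. So is $\mathbf 1_{0.8K}\mathcal Q$, as one sees by reproducing $\mathcal Qf$ with a kernel that satisfies (2.2).

Put $\sigma=\sigma_N(h)$. Since $\Pi_N\subset V\subset\Pi_{\kappa N}$, we have $\mathcal P_V-\sigma=\mathcal Q(\mathcal P_V-\sigma)\mathcal Q$. Consequently,

$$(\mathcal P_V-\sigma)\mathbf 1_{0.8K}\ \text{ and }\ \mathbf 1_{0.8K}(\mathcal P_V-\sigma)\ \text{ are negligible from }L^2\text{ to }L^\infty.\tag{5.16}$$

By (5.12), and (5.15) with $\psi=h$, the operator $(\mathcal P_V-\mathcal P_m)\mathbf 1_{0.8K}$ is negligible on $L^2$.

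*Step 3: the signature.* Let $\mathbf n$ be a rescaled copy of $\mathbf n_*$ on $0.2K$, extended by a constant. It has degree one and frequency $q=c/s$. Write $\Sigma=\Sigma_0+\Sigma_1$, where $\Sigma_0$ is a constant traceless involution and $\Sigma_1$ is supported in $0.2K$.

Let $T$ be the compression of $\Sigma$ to $V^4$, and let $T_m$ be its compression to $\Pi_N^4$ on $\mathbb X_m$. Signatures are integers, so Lemma 5.3 gives $\operatorname{sig}T_m=4$ for large $j$.

By (5.16) and (2.4), the commutator $[\mathcal P_V,\Sigma]=[\mathcal P_V,\Sigma_1]$ has norm $O(q/N)$ on $L^2$ and on $L^\infty$. The same is true of $[\mathcal P_m,\Sigma]$. Thus the error in (3.3) is $O(q^6/N^2)=o(1)$ for both $T$ and $T_m$.

Expand $\operatorname{tr}\Upsilon(T)$ using $\Sigma=\Sigma_0+\Sigma_1$. The terms without $\Sigma_1$ vanish, because $\Upsilon$ is odd and $\operatorname{tr}\Sigma_0=0$. Since $\Sigma_0$ commutes with $\mathcal P_V$, every other term is a multiple of

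$$\operatorname{tr}(u_1\mathcal P_V\cdots u_k\mathcal P_V),\qquad1\le k\le5,$$

where the $u_i$ are bounded matrix functions supported in $0.2K$. Such a trace depends only on $\mathbf 1_{0.2K}\mathcal P_V\mathbf 1_{0.2K}$. By Step 2, this operator differs negligibly from $\mathbf 1_{0.2K}\mathcal P_m\mathbf 1_{0.2K}$, and both have rank $O(N^4)$. Hence $\operatorname{tr}\Upsilon(T)-\operatorname{tr}\Upsilon(T_m)$ is negligible, and $\operatorname{sig}T=4$ for large $j$.

*Step 4: a function that is small on $\mathcal C$.* For $f\in V^4$, the function $\Sigma f-Tf$ is orthogonal to $V^4$. Therefore

$$f-T^2f=\mathcal P_V\Sigma(\Sigma f-Tf)=\mathcal P_V\Sigma_1(\Sigma f-Tf).$$

By (5.16), $\mathcal P_V\Sigma_1$ is uniformly bounded on $L^\infty$. Hence (3.2) holds with a constant $M$. Since $|\mathcal C|=\dim V$, Theorem 3.1 applies. With (5.16) and (2.5), it yields a nonzero $f\in V^4$ such that

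$$\|f\|_{\mathcal C}\le c(q/N)\|f\|_{0.4K}+O(N^{-\infty})\|f\|_\infty .$$

The last term can be absorbed by means of (5.14). Thus

$$\|f\|_{\mathcal C}\le c(q/N)\|f\|_{0.4K},\qquad\|f\|_\infty\le N^{\gamma+3}\|f\|_{0.4K}.\tag{5.17}$$

*Step 5: passage to $\Pi_N$.* Divide $[0.4,0.8]$ into $k=\lceil(\gamma+3)\log_2N\rceil$ equal intervals. By (5.17), one of them, say $[t,t']$, satisfies $\|f\|_{t'K}\le2\|f\|_{tK}$.

Choose $0\le\chi\le1$, equal to 1 on $tK$, supported in $\frac12(t+t')K$, and with Lipschitz constant at most $ck/s$. Let $P=\sigma(\chi f)\in\Pi_N^4$. Then

$$P-\chi f=[\sigma,\chi]f+\chi(\sigma-\mathcal P_V)f .$$

For large $j$, the cube $t'K$ contains the $N^{-1/2}$-neighborhood of the support of $\chi$. By (2.5), (5.16) and (5.17),

$$\|P-\chi f\|_\infty\le\frac{ck}{sN}\|f\|_{tK}.$$

It follows that $\|P\|_\infty\ge\frac12\|f\|_{tK}>0$, whereas $\|P\|_{\mathcal C}\le ck(sN)^{-1}\|f\|_{tK}$. Therefore

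$$\Lambda_N(\mathcal C)\ge csN/k\ge cN(\log N)^{-3/2},$$

which exceeds $N/\log^2N$ for large $j$. □

*Proof of Corollary 4.1.* We may assume that $A\le N/2$. Data bounded by 1 extend to a continuous function $g$ with $\|g\|_\infty\le1$, and (1.1) gives $\|\mathcal Ig\|_\infty\le1+2A$. Thus $\Theta_{\kappa N}(\mathcal C)\le1+2A\le N^2$.

If the data are the values of some $P\in\Pi_N$, then $\mathcal IP=\mathcal Ig$. Applying (1.1) to $P$, we get $\|P\|_\infty\le1+2A+\frac12\|P\|_\infty$. Hence $\Lambda_N(\mathcal C)\le2+4A$, and the assertion follows from Theorem 4.2 with $\gamma=2$. □

*Proof of Proposition 2.1.* (a) Let $\sigma=\sigma_N(h)$, where now $h=1$ on $[-1,1]$ and $h$ is supported in $[-\kappa,\kappa]$. Let $\mathcal C$ be a maximal $\eta/N$-separated set. Let $\mathcal Vf(x)$ be the value of $f$ at a nearest node to $x$, with ties broken by a fixed ordering.

By (2.3), the operator $\sigma(I-\mathcal V)$ has norm at most $1/2$ on $\Pi_{\kappa N}$ if $\eta=\eta(\kappa)$ is small. Hence

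$$\mathcal U=\sum_{i\ge0}\big(\sigma(I-\mathcal V)\big)^i\sigma\mathcal V$$

is uniformly bounded. For $P\in\Pi_N$ we have $\sigma\mathcal VP=P-\sigma(I-\mathcal V)P$, so the series telescopes to $\mathcal UP=P$. The error estimate follows.

(b) Take $\mathcal C$ and $\mathcal U$ from (a) with $\kappa=2$. If $N'$ is a sufficiently large constant multiple of $N$, the matrix $(\Phi_{N'}(h,x,y))_{x,y\in\mathcal C}$ is uniformly diagonally dominant. This follows from (2.2), the separation of $\mathcal C$, and the estimate $\Phi_{N'}(h,x,x)\sim N'^4$, exactly as in [3, Lemma 5.3]. Inverting this matrix gives a uniformly bounded linear interpolation operator $\mathcal J$ into $\Pi_{2N'}$. The blending operator $\mathcal U+\mathcal J(I-\mathcal U)$ of [3] is then uniformly bounded, interpolates on $\mathcal C$, and reproduces $\Pi_N$. □
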